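# One Domain Suffices: A Sharp Threshold for the Transfer of Fair Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

A text classifier can be debiased by making its hidden representation independent of that of a second network, which predicts the sensitive attribute. Independence on one corpus may reflect a real separation of information, or a cancellation that disappears on the next corpus. We determine when cancellation is ruled out. In our model, a text is generated from a $d$-dimensional content and a discrete marker of the attribute, and the content density carries a small random perturbation of smoothness $\alpha$. For Lipschitz networks described by $b$ bits, a Wasserstein Dependency Measure below $c\,b^{-\alpha-(d+1)/2}$ on this single domain forces near-independence under every content distribution. For representations of rank $k$, the threshold rises to $c\,b^{-(\alpha+1+(d-k)/2)/k}$. These thresholds are sharp up to a constant factor. The resulting fairness guarantee involves neither the error of the attribute predictor nor a divergence between domains. In the exact case, demographic parity of a neural representation almost surely implies counterfactual fairness.

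## 1 Introduction

Fair classifiers are trained on one corpus and deployed on others, often without sensitive attributes in any of them. Leteno et al. (2025) address the missing attributes with Wasserstein Fair Classification (WFC). They train a *demonic* network to predict the attribute on a side data set and adapt it by aligning its hidden representations across domains. They then penalize the Wasserstein Dependency Measure $I_W(Z_y,Z_a)$ (Ozair et al., 2019) between the representation $Z_y$ of the classifier and the representation $Z_a$ of the demonic model.

Their analysis bounds unfairness on the corpus where the penalty is measured. The bound contains the error of the demonic model and, across domains, a divergence and an unobservable joint error. They leave open the *partially anticausal* case, in which the label generates the content of a text and the attribute affects only parts of it, such as pronouns or names.

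The purpose of such a penalty is to make the two networks use different information, which is what would allow fairness to transfer. Independence alone does not ensure this. Suppose that a text has content $u\in[0,1]$, and that a network outputs $u$ for women and $1-u$ for men. If $u$ is uniform, the output is exactly independent of gender. On a corpus where $u$ is small, it reveals gender perfectly. Such cancellations cannot be dismissed as coincidences, because training searches for them.

*Contributions* We show that cancellation has a price, and we compute it. To be independent by cancellation, a network must reproduce the irregularities of the training distribution, and a network of finite size can do so only to a limited accuracy. For networks of $b$ bits this accuracy is of order $b^{-\kappa_k}$, where
$$\kappa_k=\frac{\alpha+1+(d-k)/2}{k}.\tag{1}$$
Here $k$ is the rank of the representation, and the value $k=1$ applies to all Lipschitz networks with no rank assumption.

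Below this threshold, independence on one domain transfers to all content distributions (Theorem 2). A constant factor above it, there are networks that reveal the attribute perfectly on another domain (Theorem 4). Fairness with respect to the true attribute follows once the demonic model tells the markers apart on a single template (Lemma 1), even if its accuracy is close to chance. The same mechanism justifies the alignment step of WFC, with no joint error term (Theorem 5). The generator, the encoder and the networks need not be invertible or differentiable.

*Organization of the paper* Section 2 reviews earlier work. Section 3 sets up the model and links it to group fairness. Section 4 states the main results. Sections 5 and 6 give perspectives and limitations. The longer proofs are in the appendices.

## 2 Related Works

*Fairness across domains* Guarantees for transferring fairness (Schumann et al., 2019; Leteno et al., 2025) build on Ben-David et al. (2010) and weaken as the domains move apart. Zhao et al. (2019) show that aligned representations can have a large joint error. Lechner et al. (2021) prove that no nontrivial representation satisfies demographic parity for every distribution, and Asiaee and Aryan (2026) obtain a related impossibility under prior shift. Both impossibilities let the content vary with the group. We keep content and attribute conditionally independent, and ask what can then be certified from a single domain.

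*Independence and counterfactual fairness* Counterfactual fairness was introduced by Kusner et al. (2017). Veitch et al. (2021) show that counterfactually invariant text classifiers satisfy observable independence relations, and use these as penalties. The converse is false in general (Silva, 2024), and known equivalences rest on faithfulness (Anthis and Veitch, 2023). Faithfulness is generic for a fixed set of variables (Meek, 1995), although near-violations are common (Uhler et al., 2013). A learned representation is chosen after the distribution, so these results do not apply to it. Theorem 2 is a quantitative form of faithfulness that holds simultaneously for all networks of a given size.

*Irregular distributions and identifiability* Independence does not identify latent factors in the worst case (Hyvärinen and Pajunen, 1999; Locatello et al., 2019). Discontinuities (Barin-Pacela et al., 2024), kinks (Manring and Huang, 2026) and broken symmetries (Wu, 2026) of the latent density can restore forms of identifiability. Those results concern models that match the law of the whole observation exactly, whereas a fairness penalty constrains a lossy representation approximately. Closest in spirit are Goldwasser et al. (2023), who study unsupervised translation by playing the randomness of a language against the size of a family of translators. We use the same principle, which also underlies the embedding theorems of Sauer et al. (1991). To our knowledge, neither the transfer theorem nor the exponent (1) was known.

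## 3 Partially Anticausal Texts and Generic Domains

### 3.1 Notations

A text is an unknown function of a content $U\in\mathcal U=[0,1]^d$ and a marker $M\in\mathcal M$, where $\mathcal M$ has $q$ elements. The learner observes neither. Cubes carry the sup norm. Composing the generator, the encoder and the hidden layers gives
$$Z_y=f(U,M),\qquad Z_a=g(U,M).$$
The representations lie in compact metric spaces of diameter at most $1$, of any dimension. We assume that $f_m=f(\cdot,m)$ and $g_m=g(\cdot,m)$ are $L$-Lipschitz, with $L\ge1$.

In a *partially anticausal domain*, the label and the attribute $(Y,A)\in\mathcal Y\times\mathcal A$ have an arbitrary joint law on a finite set. The content is drawn from a law that depends on $Y$. The marker is drawn independently from a law that depends on $A$. Only $\mathbb P(M\mid A)$ is shared between domains.

Within one class, $U$ is independent of $(A,M)$. We measure the penalty on such a *training population*: one class of the task corpus, or the whole corpus when $Y$ and $A$ are independent. In this population, $U$ has law $\mu$, and we write $\nu_m=\mathbb P(M=m)>0$ and $\pi_{\min}=\min_a\mathbb P(A=a)>0$.

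With the sum metric on pairs, the Wasserstein Dependency Measure is
$$I_W^{\mu}(f,g)=W_1\big(p(Z_y,Z_a),\,p(Z_y)p(Z_a)\big),\qquad U\sim\mu .$$
We write $I_W^u$ when the content is fixed at $u$.

### 3.2 Generic Domains and Network Size

Fix $\alpha>1$, $\sigma\in(0,1/2]$ and any probability density $p_0\ge2\sigma$ on $\mathcal U$. Let $\omega(t)=(4t(1-t))_+^{\lceil\alpha\rceil+1}$ and $\bar\omega=\int\omega$. Let $\mathcal D_j$ be the set of dyadic cubes of side $2^{-j}$. For $Q\in\mathcal D_j$ with lower corner $x_Q$, put $\omega_Q(u)=\prod_i\omega(2^j(u_i-x_{Q,i}))$. A *generic domain* has a content law $\mu$ with density proportional to
$$\tilde p=p_0+\sigma\sum_{j\ge1}2^{-j\alpha}\sum_{Q\in\mathcal D_j}\xi_Q\,\omega_Q,\tag{2}$$
where the $\xi_Q$ are independent and uniform on $[-1,1]$.

Series of this kind are standard priors on smooth densities (Giné and Nickl, 2011). The perturbation is at most $\sigma$ in absolute value and is Hölder of every order below $\alpha$. Hence $\int\tilde p\in[1/2,3/2]$, and $\mu$ has density at least $\sigma/2$.

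A family $\mathcal N$ of pairs $(f,g)$ has *size $b$* if every pair in it is within uniform distance $b^{-\kappa_1-1}$ of one of at most $2^b$ fixed pairs of $\mathcal N$. We call these pairs its *net*. Networks whose weights are stored in $b$ bits have size $b$. Networks with $n_w$ real weights have size $O(n_w\log n_w)$ when the weights, and the Lipschitz constant in the weights, are polynomially bounded. The family is fixed before the $\xi_Q$ are drawn.

We say that $f$ has *rank $k$*, with constant $B$, if there is a $1$-Lipschitz map $\Pi$ into $[0,1]^k$ such that each $\Pi\circ f_m$ sends Lebesgue measure to a law with density at most $B$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,\alpha,\sigma,L,B,q,\min_m\nu_m,|\mathcal A|$ and the tolerance $\delta$, and so may the meaning of "large $b$". They never depend on $b$, $p_0$, the family, or the dimension of the representations.

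### 3.3 Connection with Group Fairness

Let $v(f)=\max_{m,u,u'}\operatorname{dist}(f_m(u),f_m(u'))$ measure how much $f$ uses the content. The *entanglement* of a pair is
$$\mathcal E(f,g)=\min\{v(f),v(g)\}+\max_u I_W^u(f,g).$$
It does not depend on $\mu$. It vanishes when one network ignores the content and the two are independent at every fixed content.

We use the gaps of demographic parity and equality of opportunity (Hardt et al., 2016):
$$\mathbf{DP}_{a,y}=\mathbb P(\hat Y=y\mid A=a)-\mathbb P(\hat Y=y),$$
$$\mathbf{EO}_{a,y}=\mathbb P(\hat Y=y\mid Y=y,A=a)-\mathbb P(\hat Y=y\mid Y=y).$$

The demonic model *reads the marker* if there are one content $u_0$ and $L_h$-Lipschitz functions $h_a$ into $[0,1]$, with $L_h\ge1$, such that
$$h_a(g(u_0,m))=\mathbb P(A=a\mid M=m)\quad\text{for all }a,m$$
in the training population. By Lipschitz extension, this holds whenever the points $g(u_0,m)$ are $1/L_h$-separated.

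**Lemma 1 (Entanglement and fairness in all domains.)**

*(i) For every content law $\mu'$, we have $I_W^{\mu'}(f,g)\le\mathcal E(f,g)$.*

*(ii) Suppose that the demonic model reads the marker and that label $y$ is predicted with probability $h_y(Z_y)$, where $h_y$ is $1$-Lipschitz. Then in every partially anticausal domain,*
$$|\mathbf{EO}_{a,y}|\le\frac{2L_h}{\pi_{\min}}\,\mathcal E(f,g).$$
*The same bound holds for $|\mathbf{DP}_{a,y}|$ if $Y$ and $A$ are independent in that domain. If $\mathcal E(f,g)=0$, the head $h_y$ may be any measurable function.*

**Proof** See Appendix A. ∎

*Remark* If markers are weak evidence of a balanced binary attribute, the error of the demonic model is close to $1/2$ and bounds containing it are vacuous. Lemma 1 is unaffected. However, $\mathcal E$ is a maximum over a latent variable and cannot be observed. The next section bounds it using the observable penalty.

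## 4 Transfer from a Single Domain

### 4.1 The Transfer Threshold

**Theorem 2 (One domain suffices.)** *Let $\delta\in(0,1)$, let $\mu$ be generic, and let $\mathcal N$ have size $b$, with $b$ large. Take $k=1$, or take any $k\le d$ such that every classifier in $\mathcal N$ has rank $k$. With probability at least $1-e^{-b}$, all pairs $(f,g)\in\mathcal N$ satisfy*
$$I_W^\mu(f,g)\le c\,b^{-\kappa_k}\quad\Longrightarrow\quad\sup_{\mu'}I_W^{\mu'}(f,g)\le\mathcal E(f,g)\le\delta .$$

**Proof** Appendix B establishes an anti-concentration bound, and Appendix C deduces the theorem. ∎

*Remark* The pair is chosen after the domain is drawn, so the theorem covers every training algorithm. The hypothesis is attainable whenever $\mathcal N$ contains a classifier that uses only the content and a demonic model that uses only the marker, since such a pair has $I_W^\mu=0$.

To understand the exponent, divide the representation space into $b$ bins of side $\rho=b^{-1/k}$. A typical bin receives about $\rho^{k-d}$ independent perturbations of mass $\rho^{\alpha+d}$, so its mass fluctuates by $\rho^{\alpha+(d+k)/2}$. Cancelling these fluctuations takes a constant number of bits per bin. Leaving them costs $b\cdot\rho\cdot\rho^{\alpha+(d+k)/2}=b^{-\kappa_k}$ in Wasserstein distance.

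The hypothesis can be checked without sensitive attributes. Put distance $1$ between latent pairs $(u,m)$ with different markers. For all networks at once, the empirical and true values of $I_W$ differ by at most $4L$ times the $W_1$ distance between the empirical and true laws of $(U,M)$. With $n$ texts, this distance has mean at most $Cn^{-1/\max(d,3)}$ (Fournier and Guillin, 2015). A number of texts polynomial in $b$ is therefore enough.

**Corollary 3 (Exact independence is structural.)** *Fix countably many architectures, each with finitely many weights and with representations that are Lipschitz in the weights and in $u$ on bounded sets. Almost surely, for all these architectures and all weights, $I_W^\mu(f,g)=0$ implies $\mathcal E(f,g)=0$. In particular, when $M=A$, every such representation that is independent of $A$ is counterfactually fair: $f(u,a)=f(u,a')$ for all $u,a,a'$.*

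**Proof** One architecture with bounded weights has size $b$ for every large $b$. Letting $b\to\infty$ in Theorem 2 shows that, almost surely, $I_W^\mu=0$ implies $\mathcal E\le\delta$ on this family. Intersect these events over the architectures, over integer bounds on the weights, and over $\delta=1/2,1/3,\dots$. For the last claim, take $g(u,a)=a$. Then $I_W^u=0$ says that $f(u,A)$ is independent of $A$, hence constant. ∎

### 4.2 Sharpness

**Theorem 4 (The threshold is sharp.)** *Let $p_0=1$, let $M=A$ be uniform on $\{0,1\}$, and let $Z_a=A$. Fix $1\le k\le d$. For every large $b$, there is a family of at most $2^b$ classifiers of rank $k$, with $L$ and $B$ independent of $b$, such that:*

*(i) with probability at least $0.99$, some member has $I_W^\mu\le C\,b^{-\kappa_k}$;*

*(ii) under every content law supported on $\{u_1\le1/16\}$, every member has $I_W\ge1/64$, and thresholding its first coordinate recovers $A$ without error.*

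*Each member is computed exactly by a network with $O(b)$ ReLU and squaring units.*

**Proof** See Appendix D. ∎

*Remark* Theorems 2 and 4 match with no logarithmic loss. The exponent $\kappa_k$ decreases with $k$, so a penalty on a rich hidden layer certifies more than a penalty of the same value on a scalar score.

For hard predictions, even exact independence certifies nothing. In the setting of Theorem 4, predict $\mathbb 1\{u_1\le t\}$ when $A=0$ and $\mathbb 1\{u_1>t\}$ when $A=1$. If $t$ is the median of $U_1$, then $I_W(\hat Y,A)=0$. The density of $\mu$ is at most $3$, so $t\ge1/6$, and $\hat Y=1-A$ on the domains in (ii). Leteno et al. (2025) pass from predictions to representations to obtain a differentiable objective. This comparison shows that the step also makes transfer possible.

### 4.3 Adapting the Demonic Model

Alignment has a similar effect on the demonic model. Let $S_a$ be the law of $(U,M)$ given $A=a$ in the side data set. These laws are arbitrary but fixed before the $\xi_Q$ are drawn. They may, for instance, be supported on a few templates.

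**Theorem 5 (Alignment removes the content.)** *Let $\delta\in(0,1)$, let $\mu$ be generic, and let $\mathcal N$ have size $b$, with $b$ large. With probability at least $1-e^{-b}$, every demonic model $g$ in $\mathcal N$ and every probability vector $(\lambda_a)$ satisfy*
$$W_1\Big(g_\#(\mu\otimes\nu),\ \sum_a\lambda_a\,g_\#S_a\Big)\le c\,b^{-\kappa_1}\quad\Longrightarrow\quad v(g)\le\delta .$$
*In that case, the laws of $Z_a$ given $A=a$ in any two domains that share $\mathbb P(M\mid A)$ are within $W_1$ distance $\delta$.*

**Proof** See Appendix C.2. ∎

*Remark* When $(\lambda_a)$ is the source prior, the left side is the adaptation penalty of WFC. Other weights allow the proportions of the groups to shift. The source and target contents may have very different supports.

### 4.4 Markers That Depend on the Content

Under the rank assumption, the transfer of independence does not require $U$ and $M$ to be independent.

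**Theorem 6 (Covariate shift on the content.)** *Suppose that $\mathbb P(M=m\mid U=u)=\nu_m(u)$ in all domains, with $\sum_m|\nu_m(u)-\nu_m(u')|\le L\|u-u'\|$. Let $\delta\in(0,1)$, let $\mu$ be generic, and let $\mathcal N$ have size $b$, with $b$ large. Suppose that every classifier in $\mathcal N$ has rank $k\ge1$. With probability at least $1-e^{-b}$, every pair in $\mathcal N$ with $I_W^\mu\le c\,b^{-\kappa_k}$ has $I_W^{\mu'}\le\delta$ for all content laws $\mu'$. No lower bound on $\nu_m(u)$ is needed.*

**Proof** See Appendix C.3. ∎

## 5 Conclusion

On a generic domain, two networks can be nearly independent in two ways. They can separate content from markers, or they can spend their capacity on cancellation. We showed that cancellation stops at an accuracy of order $b^{-\kappa_k}$. Below this level, a penalty measured on one corpus without sensitive attributes controls equality of opportunity in every partially anticausal domain, provided that the demonic model reads the marker on one template.

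*Perspectives* Two questions seem natural. The first is the optimal number of texts needed to certify the hypothesis of Theorem 2, for which we gave only a polynomial bound. The second is the sharp threshold for continuous markers, whose randomness smooths the representation.

## 6 Limitations

The results hold with high probability over the perturbation (2). The example in the introduction shows that they cannot hold for every domain. The exponent grows with $d$, so the threshold can be extremely small for rich content, and Theorem 4 shows that this is unavoidable in our model. We did not optimize the constants, and we do not prove that the threshold in Theorem 5 is sharp.

We assume finitely many markers and deterministic representations that are Lipschitz in a connected latent space. Lemma 1 does not cover domains where content depends on the attribute within a class. Finally, we do not show that gradient descent reaches the threshold, and we report no experiments.

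## Appendix A. Connection with Group Fairness

A *probe* is a $1$-Lipschitz function from a representation space to $[0,1]$. Since the spaces have diameter at most $1$, probes suffice in the Kantorovich–Rubinstein formula for $W_1$.

**Proof of Lemma 1** (i) Let $P_u^y$ and $P_u^a$ be the laws of $Z_y$ and $Z_a$ given $U=u$. By convexity of $W_1$, the joint law under $\mu'$ is within $\max_uI_W^u$ of $\int P_u^y\otimes P_u^a\,\mu'(du)$. The product of the marginals is $\iint P_u^y\otimes P_{u'}^a\,\mu'(du)\mu'(du')$. Hence
$$I_W^{\mu'}\le\max_uI_W^u+\max_{u,u'}W_1(P_u^a,P_{u'}^a).\tag{3}$$
The last term is at most $v(g)$. Exchanging the two networks gives the bound with $v(f)$.

(ii) Fix a content $u$ and a probe $\psi$. In the training population,
$$\mathbb P(A=a)\big(\mathbb E[\psi(f(u,M))\mid A=a]-\mathbb E\,\psi(f(u,M))\big)=\operatorname{Cov}\big(\psi(f(u,M)),\,h_a(g(u_0,M))\big).$$
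Replacing $u_0$ by $u$ changes this covariance by at most $L_hv(g)$. Replacing $u$ by $u_0$ changes it by at most $v(f)$. After either replacement, its absolute value is at most $L_h\max_uI_W^u$, because $\psi(z)h_a(z')$ is $L_h$-Lipschitz. So it is at most $L_h\mathcal E$ in absolute value.

Therefore, for every $u$, the laws of $f(u,M)$ given $A=a$ and given $A=a'$ are within $2L_h\mathcal E/\pi_{\min}$ in $W_1$. These laws depend only on $\mathbb P(M\mid A)$. In any partially anticausal domain, integrate $u$ against the law of $U$ given $Y=y$, which is the same for all groups. This bounds the differences between groups, and $\mathbf{EO}_{a,y}$ is an average of such differences. If $Y$ and $A$ are independent, integrate against the law of $U$ to bound $\mathbf{DP}_{a,y}$. If $\mathcal E=0$, the laws are equal, so any measurable head may be used. ∎

## Appendix B. Anti-Concentration for Generic Domains

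For a signed measure $\Lambda$ on $[0,1]^k$, write $\Lambda\theta=\int\theta\,d\Lambda$ and
$$\|\Lambda\|=\sup\{\Lambda\theta:\ |\theta|\le1,\ \theta\text{ is }1\text{-Lipschitz}\}.$$
A *weighted system* with constant $K\ge1$ consists of $K$-Lipschitz maps $z_m:\mathcal U\to[0,1]^k$ and real functions $w_m$, for $m\in\mathcal M$, such that
$$\sum_m|w_m(u)|\le1,\qquad\sum_m|w_m(u)-w_m(u')|\le K\|u-u'\|.$$
It defines the measures
$$\Lambda_u=\sum_mw_m(u)\,\delta_{z_m(u)},\qquad\tilde\Lambda=\int\Lambda_u\,\tilde p(u)\,du .$$
For $\eta\in(0,1]$, the system is *$\eta$-active* if one of the following holds.

- **(R)** Each $z_m$ sends Lebesgue measure to a law with density at most $B$, and $|\sum_mw_m(u_0)|\ge\eta$ for some $u_0$.
- **(F)** We have $k=1$, and the *flux* $\int_I\sum_mw_m\,dz_m$ along some axis-parallel segment $I\subset\mathcal U$ is at least $\eta$ in absolute value.

In this appendix, constants may also depend on $K$ and $\eta$. We will repeatedly use the following fact.

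$(\ast)$ If finitely many numbers in $[0,\beta_1]$ have mean at least $\beta_0$, then a fraction at least $\beta_0/(2\beta_1)$ of them are at least $\beta_0/2$.

For an integer $n$ and $r\in\{0,\dots,n\}^k$, define the hat function $\varphi_r(z)=\prod_i(1-|nz_i-r_i|)_+$. These functions sum to $1$ on $[0,1]^k$, and at most $2^k$ of them are nonzero at any point. The map $u\mapsto\Lambda_u\varphi_r$ is $2Kkn$-Lipschitz.

The first lemma shows that an active system is visible at every resolution, in a constant fraction of the bins.

**Lemma 7** *There is $c_0>0$ such that, for every $\eta$-active system and every $n\ge1/c_0$, at least $c_0n^k$ indices $r$ satisfy*
$$\operatorname{Leb}\{u:\ |\Lambda_u\varphi_r|\ge c_0\}\ge c_0n^{-k}.$$

**Proof** *Case (R).* The points within distance $\eta/(2K)$ of $u_0$ form a set of measure at least $(\eta/2K)^d$. At each of them, $|\sum_r\Lambda_u\varphi_r|=|\sum_mw_m(u)|\ge\eta/2$, and at most $2^kq$ terms on the left are nonzero. So this set is covered by the sets
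$$E_r=\{u:\ |\Lambda_u\varphi_r|\ge\eta/(2^{k+1}q)\}.$$
The density bound gives $\operatorname{Leb}(E_r)\le qB(2/n)^k$. There are between $n^k$ and $(2n)^k$ indices, so $(\ast)$ gives the claim.

*Case (F).* Translate the segment in the other coordinates by a vector of norm at most $\tau$. The change in the weights alters the flux by at most $K^2\tau$. After an integration by parts, the change in the $z_m$ alters it by at most $K\tau(2+K)$. With $\tau=\eta/(8K^2)$, we obtain a family of parallel segments in $\mathcal U$ whose cross-section has measure at least $\tau^{d-1}$, each with flux at least $\eta/2$ in absolute value.

Fix one of these segments, $I_0$, and set $c_1=\eta/(96Kq^2)$. Call $r$ *visible* if $|\Lambda_u\varphi_r|\ge c_1$ for some $u\in I_0$, and let $V$ be the number of visible indices. We claim that $V\ge cn$ when $n\ge1/c_1$.

Let $\theta_r(z)=\min\{1,(nz-r+1)_+\}$. On $[0,1]$ we have $z=\frac1n\sum_{r=1}^n\theta_r(z)$ and $\theta_r-\theta_{r+1}=\varphi_r$, with $\theta_r=\varphi_r=0$ for $r>n$. For a subsegment $I$, put
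$$J_r(I)=\int_I\sum_mw_m\,d(\theta_r\circ z_m).$$
The flux along $I_0$ equals $\frac1n\sum_{r=1}^nJ_r(I_0)$. Integration by parts gives
$$|J_r(I_0)|\le2+K\quad\text{for all }r,\tag{4}$$
$$|J_r(I)-J_{r+1}(I)|\le2c_1+K|I|\quad\text{if }r\text{ is not visible}.\tag{5}$$

Cut $I_0$ into at most $2Kn$ pieces of length at most $1/(Kn)$. On one piece $I$, each $z_m$ stays in an interval of length $1/n$. Hence $J_r(I)\ne0$ for at most $2q$ indices $r$.

Call $r$ *far* if none of $r,\dots,r+2q$ is visible. One of these $2q+1$ indices has $J(I)=0$, so (5) gives $|J_r(I)|\le2q(2c_1+1/n)\le6qc_1$ for every far $r$. The far indices therefore contribute at most
$$\frac1n\cdot2Kn\cdot2q\cdot6qc_1=\frac\eta4$$
to the flux. At most $(2q+1)V$ indices are not far. By (4), they contribute at most $(2q+1)(2+K)V/n$. This quantity must be at least $\eta/4$, which proves the claim.

If $r$ is visible on a segment, the Lipschitz bound gives $|\Lambda_u\varphi_r|\ge c_1/2$ on a part of length at least $c_1/(4Kn)$ of the line containing it, inside $\mathcal U$. For each $r$, consider the proportion of the parallel segments on which $r$ is visible. These $n+1$ proportions sum to at least $cn$. By $(\ast)$, at least $cn$ of them are at least $c$. Fubini's theorem concludes the proof. ∎

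**Lemma 8** *There is $c>0$ such that, for every $\eta$-active system, every fixed signed measure $\Lambda^0$ and every large $b$,*
$$\mathbb P\big(\|\tilde\Lambda-\Lambda^0\|\le c\,b^{-\kappa_k}\big)\le e^{-3b}.$$

**Proof** Let $n\ge1/c_0$. Let $\rho=2^{-\ell}$ be the largest power of two not exceeding $c_0/(4Kkn)$, and let $N=\rho^{-d}$ be the number of cubes in $\mathcal D_\ell$. Define the matrix
$$T_{rQ}=\frac{\int\Lambda_u\varphi_r\;\omega_Q(u)\,du}{\int\omega_Q(u)\,du},\qquad Q\in\mathcal D_\ell .$$
Each column of $T$ has $\ell_1$ norm at most $1$.

*A large minor.* The function $\Lambda_u\varphi_r$ varies by at most $c_0/2$ on a cube. So each of the rows given by Lemma 7 has at least $c_0Nn^{-k}$ entries of absolute value at least $c_0/2$. The entries of $T$ have total absolute value at most $N$. Hence at least half of these rows have $\ell_1$ norm at most $CNn^{-k}$. Keep only those rows, and let $R\ge cn^k$ be their number.

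Every diagonal entry of $TT^\top$ is now at least $cNn^{-k}$. Its largest eigenvalue is at most the largest $\ell_1$ norm of a row of $T$ times the largest $\ell_1$ norm of a column, hence at most $CNn^{-k}$. By $(\ast)$, there are $R'\ge cR$ eigenvalues that are at least $cNn^{-k}$.

The principal minors of order $R'$ sum to the $R'$-th elementary symmetric function of the eigenvalues, which is at least $(cNn^{-k})^{R'}$. There are at most $(eR/R')^{R'}\le C^{R'}$ such minors. So some set $S$ of $R'$ rows satisfies
$$\det(T_ST_S^\top)\ge(cNn^{-k})^{R'}.\tag{6}$$

*A density bound.* Ball (1989) proved that a central section of codimension $j$ of a cube of volume one has volume at most $2^{j/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. It follows that every orthogonal projection of $\xi=(\xi_Q)_{Q\in\mathcal D_\ell}$, which is uniform on $[-1,1]^N$, has density at most $1$. Hence $T_S\xi$ has density at most $\det(T_ST_S^\top)^{-1/2}$.

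*Conclusion.* Condition on the coefficients of all levels other than $\ell$. Then
$$\big((\tilde\Lambda-\Lambda^0)\varphi_r\big)_{r\in S}=y+\gamma\,T_S\xi,\qquad\gamma=\sigma\bar\omega^d\rho^{\alpha+d},$$
for a fixed vector $y$. For any choice of signs, $\sum_{r\in S}\pm\varphi_r$ is bounded by $1$ and is $2kn$-Lipschitz. Thus $\|\tilde\Lambda-\Lambda^0\|\le\varepsilon$ implies $\|y+\gamma T_S\xi\|_1\le2kn\varepsilon$.

An $\ell_1$ ball of radius $t$ in $\mathbb R^{R'}$ has volume at most $(2et/R')^{R'}$. We have $\gamma\ge cn^{-\alpha-d}$, $N\ge n^d$ and $R'\ge cn^k$. Together with (6), these give
$$\mathbb P\big(\|\tilde\Lambda-\Lambda^0\|\le\varepsilon\big)\le\left(\frac{Cn\varepsilon}{\gamma R'\sqrt{Nn^{-k}}}\right)^{R'}\le\big(C\varepsilon\,n^{\alpha+1+(d-k)/2}\big)^{R'}.$$
Choose $n=\lceil C'b^{1/k}\rceil$, with $C'$ large enough that $R'\ge3b$. For $\varepsilon=c\,b^{-\kappa_k}$ with $c$ small, the last parenthesis is at most $1/e$. ∎

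## Appendix C. Proofs of the Transfer Theorems

### C.1 The Transfer Threshold

We first show that probes detect entanglement.

**Lemma 9** *Let $u_0\in\mathcal U$ and $\tau\in(0,1]$.*

*(a) If $I_W^{u_0}\ge\tau$, there are probes $\psi,\chi$ with $\operatorname{Cov}(\psi(Z_y),\chi(Z_a)\mid U=u_0)\ge\tau^2/(8q^2)$.*

*(b) If $v(f)\ge\tau$, the probe $\psi=\operatorname{dist}(\cdot,f(u_0,\mathcal M))$ satisfies $\psi(f_m(u_1))\ge\tau/(2q)$ for some $u_1$ and $m$. The same holds for $g$.*

**Proof** (a) Let $F$ be a $1$-Lipschitz critic attaining $I_W^{u_0}$. Join two of the points $g_m(u_0)$ when their distance is at most $\tau/(4q)$. Each connected component $G$ has diameter at most $\tau/4$. Pick $z_G\in G$, and replace $F(z,z')$ by $\sum_GF(z,z_G)\mathbb 1\{z'\in G\}$. This changes each of the two expectations defining $I_W^{u_0}$ by at most $\tau/4$. So for some $G$,
$$\operatorname{Cov}\big(F(Z_y,z_G),\,\mathbb 1\{Z_a\in G\}\mid U=u_0\big)\ge\tau/(2q).$$
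Take $\psi=F(\cdot,z_G)-\min F(\cdot,z_G)$ and $\chi=(\tau/(4q)-\operatorname{dist}(\cdot,G))_+$. On the points $g_m(u_0)$, the probe $\chi$ equals $\tau/(4q)$ times the indicator of $G$.

(b) Choose $m,u,u'$ with $\operatorname{dist}(f_m(u),f_m(u'))\ge\tau$. Along the segment from $u$ to $u'$, the function $\operatorname{dist}(f_m(\cdot),f_m(u))$ takes every value in $[0,\tau]$. One of these values differs by at least $\tau/(2q)$ from each of the $q$ numbers $\operatorname{dist}(f_{m'}(u_0),f_m(u))$. Let $u_1$ attain it and apply the triangle inequality. ∎

For probes $\psi,\chi$ and $s,t\in[0,1]$, define
$$\Theta_{s,t}(u)=\sum_m\nu_m\big(\psi(f_m(u))-s\big)\big(\chi(g_m(u))-t\big).$$

**Lemma 10** *There is a constant $\eta>0$ with the following property. If $\mathcal E(f,g)\ge\delta/2$, there are probes $\psi,\chi$ and a point $u_0$, depending only on $(f,g)$, such that for every realization of $\mu$,*
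$$\Theta_{s^*,t^*}(u_0)\ge\eta,\qquad\text{where }s^*=\mathbb E_\mu\psi(Z_y),\quad t^*=\mathbb E_\mu\chi(Z_a).$$

**Proof** Put $\tau=\delta^2/(256q^2)$.

Suppose first that $v(f)\ge\tau$ and $v(g)\ge\tau$. Take any $u_0$ and the distance probes of Lemma 9(b). They vanish at the representations of $u_0$, so $\Theta_{s^*,t^*}(u_0)=s^*t^*$. We have $\psi\circ f_m\ge\tau/(4q)$ within distance $\tau/(4qL)$ of $u_1$. Hence
$$s^*\ge\nu_m\cdot\frac\sigma2\Big(\frac{\tau}{4qL}\Big)^d\cdot\frac{\tau}{4q}\ge c,$$
and likewise $t^*\ge c$.

Suppose instead that $\min\{v(f),v(g)\}<\tau$. Then $I_W^{u_0}\ge\delta/4$ for some $u_0$. Lemma 9(a) gives probes whose covariance at $u_0$ is at least $2\tau$. The number $\Theta_{s^*,t^*}(u_0)$ equals this covariance plus
$$\big(\mathbb E[\psi(Z_y)\mid U=u_0]-s^*\big)\big(\mathbb E[\chi(Z_a)\mid U=u_0]-t^*\big).$$
In absolute value, one factor is at most $\tau$ and the other is at most $1$. So $\Theta_{s^*,t^*}(u_0)\ge\tau$. ∎

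**Proof of Theorem 2** By Lemma 1(i), it suffices to bound $\mathcal E$. Let $\varepsilon=c\,b^{-\kappa_k}$, with $c$ fixed below.

Moving $f$ and $g$ by at most $\tau$ uniformly changes each $I_W^{\mu'}$ by at most $4\tau$ and $\mathcal E$ by at most $6\tau$. For large $b$, the radius of the net is at most $\min\{\varepsilon/4,\delta/12\}$. So if the theorem fails, some pair of the net has
$$I_W^\mu\le2\varepsilon\quad\text{and}\quad\mathcal E\ge\delta/2 .$$
Take its probes and its point $u_0$ from Lemma 10. Round $s^*,t^*$ down to multiples $s,t$ of $\varepsilon$. For large $b$, we have $\Theta_{s,t}(u_0)\ge\eta/2$.

Let $\Psi$ be $2$-Lipschitz with $|\Psi|\le1$. The critic $\Psi(z)(\chi(z')-t)$ is $2$-Lipschitz, and its mean under the product of the marginals is at most $\varepsilon$ in absolute value. Hence
$$\big|\mathbb E_\mu\big[\Psi(Z_y)(\chi(Z_a)-t)\big]\big|\le5\varepsilon .\tag{7}$$
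The symmetric inequality holds with the two networks exchanged. We now exhibit an active system, with $K=3L$, such that $\|\tilde\Lambda\|\le8\varepsilon$.

*Rank $k\ge2$.* Take
$$z_m=\Pi\circ f_m,\qquad w_m=\nu_m(\psi\circ f_m-s)(\chi\circ g_m-t).$$
The weights sum to $\Theta_{s,t}$, so (R) holds with $\eta/2$. Apply (7) with $\Psi=(\theta\circ\Pi)(\psi-s)$, where $\theta$ is any test function in the definition of the norm. Since $\int\tilde p\le3/2$, we get $\|\tilde\Lambda\|\le8\varepsilon$.

*The case $k=1$, with no rank assumption.* The mean of $\Theta_{s,t}$ under $\mu$ is at most $5\varepsilon$, by (7) with $\Psi=\psi-s$. For large $b$, the function $\Theta_{s,t}$ therefore takes two values that differ by at least $\eta/4$. Changing one coordinate at a time, we find an axis-parallel segment along which it changes by at least $\eta/(4d)$. Along this segment,
$$d\Theta_{s,t}=\sum_m\nu_m(\chi\circ g_m-t)\,d(\psi\circ f_m)+\sum_m\nu_m(\psi\circ f_m-s)\,d(\chi\circ g_m).$$
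So (F) holds with $\eta/(8d)$ for one of the two systems
$$(z_m,w_m)=\big(\psi\circ f_m,\ \nu_m(\chi\circ g_m-t)\big),\qquad(z_m,w_m)=\big(\chi\circ g_m,\ \nu_m(\psi\circ f_m-s)\big).$$
Both have $\|\tilde\Lambda\|\le8\varepsilon$, by (7) with $\Psi=\theta\circ\psi$ and by its symmetric form.

*Union bound.* Each of these systems is determined by a pair of the net, the grid point $(s,t)$ and at most one binary choice. They therefore belong to a deterministic list of at most $2^{b+1}(2/\varepsilon)^2$ systems. Being active is also a deterministic property. Choose $c$ so that Lemma 8 applies at level $8\varepsilon$ to every active system of the list. The probability of failure is then at most $2^{b+1}(2/\varepsilon)^2e^{-3b}$, which is at most $e^{-b}$ for large $b$. ∎

### C.2 Adapting the Demonic Model

**Proof of Theorem 5** Let $\varepsilon=c\,b^{-\kappa_1}$. If the implication fails, some $g$ in the net has $v(g)\ge\delta/2$ and an alignment distance of at most $2\varepsilon$ for some $(\lambda_a)$.

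Fix $u_0$, and let $\chi$ be the probe of Lemma 9(b). The function $\sum_m\nu_m\chi(g_m(u))$ vanishes at $u_0$ and is at least $\min_m\nu_m\cdot\delta/(4q)$ at another point. Changing one coordinate at a time shows that the system $(z_m,w_m)=(\chi\circ g_m,\nu_m)$ satisfies (F) with a constant $\eta$.

Round each number $\lambda_a\int\tilde p\in[0,3/2]$ down to a multiple $t_a$ of $\varepsilon$. Then
$$\Big\|\tilde\Lambda-\sum_at_a\,(\chi\circ g)_\#S_a\Big\|\le(3+|\mathcal A|)\,\varepsilon .$$
There are at most $2^b(3/\varepsilon)^{|\mathcal A|}$ choices of $g$ and $(t_a)$. For $c$ small, Lemma 8 bounds the probability of each such event by $e^{-3b}$, and a union bound proves the implication.

For the last claim, couple the two domains, given $A=a$, so that they have the same marker. The two values of $Z_a$ are then within distance $v(g)$. ∎

### C.3 Markers That Depend on the Content

**Proof of Theorem 6** Inequality (3), Lemma 9(a) and inequality (7) do not use the independence of $U$ and $M$. Let $\varepsilon=c\,b^{-\kappa_k}$. If the theorem fails, some pair of the net has $I_W^\mu\le2\varepsilon$ and $\sup_{\mu'}I_W^{\mu'}\ge\delta/2$. By (3), one of the following two cases holds for this pair. In both, let $z_m=\Pi\circ f_m$, and let $t$ be $\mathbb E_\mu\chi(Z_a)$ rounded down to a multiple of $\varepsilon$.

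If $W_1(P_u^a,P_{u'}^a)\ge\delta/4$ for some $u,u'$, let $\chi$ be a probe attaining this distance. Take $w_m=\nu_m(\cdot)(\chi\circ g_m-t)$. At $u$ or at $u'$, the sum of the weights is at least $\delta/8$ in absolute value.

If $I_W^{u_0}\ge\delta/4$ for some $u_0$, take the probes of Lemma 9(a) and set $s=\mathbb E[\psi(Z_y)\mid U=u_0]$. Take $w_m=\nu_m(\cdot)(\psi\circ f_m-s)(\chi\circ g_m-t)$. At $u_0$, the weights sum to the conditional covariance, which is at least $\delta^2/(128q^2)$.

In both cases the system satisfies (R) with $K=3L$, and (7) gives $\|\tilde\Lambda\|\le8\varepsilon$. Lemma 8 and a union bound over the net and over $t$ conclude the proof. ∎

## Appendix D. Sharpness of the Threshold

We encode a marginal of the content density in $b$ bits and reflect its conditional quantiles. The reflection adapts the classical quantile construction (see Hyvärinen and Pajunen, 1999). The last step of the encoding is first-order sigma-delta quantization (see Daubechies and DeVore, 2003).

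**Proof of Theorem 4** Put $\beta=\alpha+(d-k)/2$, so that $\kappa_k=(\beta+1)/k$. Let $\rho=2^{-\ell}$, with $\ell$ chosen below. From now on, cubes and bumps live in $[0,1]^k$.

*The marginal.* The marginal of $\tilde p$ in $x=(u_1,\dots,u_k)$ is
$$\bar p=1+\sum_{j\ge1}\sum_{Q\in\mathcal D_j}\zeta_Q\,\omega_Q .$$
Here $\zeta_Q$ is $\sigma\bar\omega^{d-k}2^{-j\alpha}$ times an average of $2^{j(d-k)}$ independent coefficients $\xi$. Thus $|\zeta_Q|\le\sigma2^{-j\alpha}$ and $\mathbb E|\zeta_Q|\le2^{-j\beta}$.

Let $\bar\zeta_j$ be the mean of $|\zeta_Q|$ over $\mathcal D_j$. Since $\sum_j2^{-|j-\ell|/2}<6$, Markov's inequality shows that, with probability at least $0.99$,
$$\bar\zeta_j\le600\cdot2^{-j\beta}\,2^{|j-\ell|/2}\quad\text{for all }j .\tag{8}$$
Assume (8) from now on.

*Quantization.* For $j<\ell$, round each $\zeta_Q$ to the nearest multiple $\hat\zeta_Q$ of $\rho^\beta2^{j-\ell}$. The remainder $\Delta=\bar p-1-\sum_{j<\ell}\sum_Q\hat\zeta_Q\omega_Q$ satisfies
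$$\|\Delta\|_{L^1}\le\sum_{j<\ell}\rho^\beta2^{j-\ell}+\sum_{j\ge\ell}\bar\zeta_j\le C\rho^\beta,\qquad\|\Delta\|_\infty\le C\rho^\alpha .$$
Order $\mathcal D_\ell$ so that consecutive cubes are adjacent. In this order, choose $\hat\zeta_Q\in\rho^\beta\mathbb Z$ so that every partial sum of the numbers $\int_Q(\Delta-\hat\zeta_Q\omega_Q)$ is at most $\rho^{\beta+k}$ in absolute value. This is possible because one step of $\hat\zeta_Q$ changes the integral by $\bar\omega^k\rho^{\beta+k}$. It follows that
$$\bar\omega^k\rho^k|\hat\zeta_Q|\le\int_Q|\Delta|+2\rho^{\beta+k}.$$
So the numbers $|\hat\zeta_Q|$ at level $\ell$ have mean at most $C\rho^\beta$ and maximum at most $C\rho^\alpha$.

Let $\hat p=1+\sum_{j\le\ell}\sum_Q\hat\zeta_Q\omega_Q$. Then $\|\bar p-\hat p\|_{L^1}\le C\rho^\beta$. Let $\theta$ be $1$-Lipschitz with $|\theta|\le1$. Replacing $\theta$ on each cube of $\mathcal D_\ell$ by its value at the center changes $\int\theta(\bar p-\hat p)$ by at most $C\rho^{\beta+1}$. Summation by parts along the ordering bounds what remains by $\rho^{\beta+k}(\rho^{-k}\cdot\rho+1)\le2\rho^{\beta+1}$. In the norm of Appendix B,
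$$\|\bar p-\hat p\|\le C\rho^{\beta+1}.\tag{9}$$

*Counting.* At level $j\le\ell$, the function $\hat p$ is specified by $2^{jk}$ integers. By (8) and the bound at level $\ell$, their mean absolute value is at most $C2^{(\beta+3/2)(\ell-j)}$. There are at most $(2e(H+1))^n$ integer vectors of length $n$ with mean absolute value at most $H$. So the base-two logarithm of the number of possible functions $\hat p$ is at most
$$C\sum_{j\le\ell}2^{jk}(1+\ell-j)\le C_12^{\ell k}.$$
Take the largest $\ell$ with $C_12^{\ell k}\le b$. There are then at most $2^b$ functions $\hat p$, and $\rho^{\beta+1}\le Cb^{-\kappa_k}$.

*The classifiers.* For large $b$, we have $|\hat p-1|\le\sigma+C\rho^\alpha\le3/4$. The coefficients at level $j$ are at most $C2^{-j\alpha}$ and $\alpha>1$, so $\hat p$ has a Lipschitz constant bounded independently of $b$. Write $x=(x_1,x')$. For each possible $\hat p$, define
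$$f_0(u)=\Big(\tfrac12\int_0^{x_1}\hat p(t,x')\,dt,\ x'\Big),\qquad f_1(u)=\Big(\tfrac12\int_{x_1}^1\hat p(t,x')\,dt,\ x'\Big).$$
These maps take values in $[0,1]^k$ and are uniformly Lipschitz. They are injective in $x$, with Jacobian determinant at least $1/8$ in absolute value. So $f$ has rank $k$ with $B=8$. Each coordinate is a sum of $O(b)$ polynomials of bounded degree in clipped affine functions of the input. Hence $O(b)$ ReLU and squaring units compute $f$ exactly.

*Proof of (i).* Both maps send the measure $\hat p(x)\,dx$ to twice the Lebesgue measure on
$$\Big\{(z,x'):\ 0\le z\le\tfrac12\int_0^1\hat p(t,x')\,dt\Big\}.$$
So for every probe $\theta$, inequality (9) gives
$$\int(\theta\circ f_0-\theta\circ f_1)\,\bar p=\int(\theta\circ f_0-\theta\circ f_1)(\bar p-\hat p)\le C\rho^{\beta+1}.$$
Since $\int\bar p\ge1/2$, we obtain $I_W^\mu\le W_1(f_{0\#}\mu,f_{1\#}\mu)\le Cb^{-\kappa_k}$.

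*Proof of (ii).* If $u_1\le1/16$, the first coordinate of $f_0$ is at most $7/128$ and that of $f_1$ is at least $15/128$. The threshold $11/128$ therefore recovers $A$. The critic $(z,a)\mapsto z_1a$ is $1$-Lipschitz and gives $I_W\ge\frac14\cdot\frac{8}{128}=\frac1{64}$. ∎
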